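\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Orb}{\mathcal O}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Three-Quarters Law for Detecting Signs of\\ a Slow Cluster Split in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how reliably a change in the number of clusters can be announced before the new cluster can be found. The data form a stream from a Gaussian mixture in dimension $m\to\infty$, of length proportional to $m$. The $k$ centres are Gaussian and unknown, the clusters overlap, and one of them splits gradually in an unknown random direction. The weights, the limiting geometry of the centres, the identity covariance and the growth profile of the split are known. We assume a continuity condition. We verify it for every such mixture when the split is slow enough and starts late enough, and for an even split of a single cluster at any speed.

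There is then a sharp time at which the direction of the split becomes estimable. We find the joint limit law of the Bayes factors before that time, and show that it is driven by a field that is logarithmically correlated in the onset time. If the onset is known, a warning can precede the sharp time with probability arbitrarily close to one, at any false alarm level. If the onset is uniform on an interval, the best probability of a warning with a lead of order $m$ observations is of order $\varepsilon^{3/4}$, where $\varepsilon$ is the false alarm probability. The exponent depends neither on the mixture nor on the profile. For a compact set of possible onsets, sure warning is possible below Hausdorff dimension $1/4$ and impossible above it. The results are information-theoretic, and no efficient algorithm is claimed.
\end{abstract}

\noindent\textbf{Keywords:} change sign detection, continuous model selection, Gaussian mixture model, Bayes factor, multiplicative chaos

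\section{Introduction}

\subsection{Motivation}

The number of clusters behind a data stream is an integer, but the process that changes it is often gradual. Yamanishi and Hirai \cite{YH} proposed to exploit this. They average the number of clusters under a posterior distribution, regard the result as a real-valued \emph{descriptive dimensionality} (Ddim), and raise an alarm when it moves. In their experiments, where one Gaussian component slowly separates into two, the alarm comes before the selected model changes. They call it a \emph{sign} of a change that is not yet \emph{actualized}.

Their work leaves a basic question open. Is there a stage at which no method can find the new cluster, while some method can already warn of it? If so, how reliable can the warning be?

High dimension gives the question an exact meaning. When the length of the stream is proportional to the dimension, the new cluster becomes estimable at a sharp time that does not depend on any algorithm. We take this as the time of actualization. Our aims are to describe the evidence that accumulates before it, and to determine how much of this evidence an alarm can use when the onset of the change is unknown.

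\subsection{Related Work}

Changes in the number of components were studied through dynamic model selection in \cite{YM,HY}. Ddim was introduced in \cite{Y} and applied to sign detection in \cite{YH}, where the support for early detection is experimental.

For a single high-dimensional sample, thresholds for clustering were studied in \cite{Les,Banks}. The limiting mutual information was established in \cite{Mio,Reeves}, and we use this formula. It determines log-likelihoods up to $o(m)$, whereas the evidence in a sign is of order one.

Log-likelihood ratios of order one were analysed by Onatski, Moreira and Hallin \cite{OMH}, by El Alaoui and Jordan \cite{EJ}, and by Banerjee and Ma \cite{BM}. These are the closest predecessors of our limit theorem, and the variance $-\frac12\log(1-\tau)$ already appears there. They concern a fixed sample and a null hypothesis of pure noise. Our null hypothesis contains $k$ clusters that are only partly recoverable. Tests between two structured models were studied for low-degree polynomials in \cite{Rush,Skeja}. Sequential detection of an abruptly appearing spike was studied in \cite{XXM}.

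Logarithmic correlations are known for spectra of overlapping sample covariance matrices \cite{DP}. Multiplicative chaos \cite{Kah} was interpreted as the density of a randomly shifted Gaussian field by Shamov \cite{Sha}, and a related martingale on a tree governs the detection problem in \cite{ACHZ}. We use Kahane's comparison inequality and the Fyodorov--Bouchaud formula \cite{FB}, proved by Remy \cite{Remy}.

\subsection{Significance of This Paper}

All results concern the model of Sec.~2.1 under Condition C of Sec.~2.2. Proposition~\ref{prop:C} verifies the condition for slow, late splits of any mixture in that model.

(1) \emph{The law of the transition period.} We obtain the limit of the Bayes factor between $k+1$ and $k$ clusters, jointly over observation times and candidate onsets (Theorem~\ref{thm:field}). For a known onset, the Bayesian Ddim graph has a continuous random limit, which reaches $k+1$ exactly at actualization.

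(2) \emph{The optimal reliability of a sign.} For a uniformly distributed onset, no alarm with false alarm probability $\varepsilon$ precedes actualization, by a lead of order $m$ observations, with limiting probability above $C\varepsilon^{3/4}$. A thresholding method attains this order (Theorem~\ref{thm:main}). Signs are therefore much more frequent than false alarms, but most changes go unannounced when false alarms are rare. Immediately after actualization, detection is certain in the limit.

(3) \emph{The prior knowledge needed for a sure sign.} The critical Hausdorff dimension of the set of possible onsets is $1/4$ (Theorem~\ref{thm:dim}).

Sec.~2 defines the transition period. Sec.~3 gives the limit law, Sec.~4 treats alarms, and Sec.~5 concludes. The longer proofs are in the appendices.

\section{Transition Period of a Cluster Split}

\subsection{The Data Stream}

Fix distinct points $\alpha_1,\dots,\alpha_k$ that span $\R^r$, and positive weights $\pi_1,\dots,\pi_k$ with sum one. Let $a=\alpha_j$ with probability $\pi_j$. Let $b=0$ if $a\ne\alpha_1$. Given $a=\alpha_1$, let $b$ take two values, with mean $0$ and variance $1$.

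The \emph{profile} $f$ is continuous and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. The \emph{onset} $\theta$ lies in $\Theta=[\theta_1,\theta_2]$, where $0<\theta_1<\theta_2$. Put $\delta_\theta(t)=f(t-\theta)$. Under $P_\theta$ we observe
\begin{equation}\label{model}
x_i=\frac{Ma_i+\delta_\theta(i/m)\,b_i\,v}{\sqrt m}+g_i\in\R^m,\qquad i=1,2,\dots
\end{equation}
The pairs $(a_i,b_i)$ are copies of $(a,b)$. The matrix $M\in\R^{m\times r}$ and the vectors $v,g_i$ are standard Gaussian. All of these are independent and unobserved. Under $P_0$ there is no change, and the term containing $v$ is absent.

Thus the centres $M\alpha_j/\sqrt m$ persist throughout the stream, and their distances tend to $|\alpha_j-\alpha_l|$. After the onset, cluster 1 separates into two parts about its centre. At \emph{time} $t$ we have seen $\lfloor tm\rfloor$ observations. Limits are taken as $m\to\infty$, with the law of $(a,b)$, the profile and $\Theta$ fixed and known.

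We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\oplus$ for a block diagonal sum. Constants $c,C>0$ may change from line to line.

\subsection{Definition of the Actualization Time}

Let $z$ denote a standard Gaussian vector. For a matrix $B\succeq0$ of size $r+1$, let $\psi(B)$ be the Kullback--Leibler divergence of the law of $B^{1/2}(a,b)+z$ from that of $z$. For $0\preceq B\prec I$ put
\[
J(B)=-\tfrac12\{\tr B+\log\det(I-B)\}.
\]
With $D_s=I_r\oplus\delta(s)$, the potentials with and without a change are
\[
\Phi_{t,\delta}(B)=\int_0^t\psi(D_sBD_s)\,ds-J(B),\qquad
\Phi_t(A)=t\,\psi(A\oplus0)-J(A).
\]
Their maximizers measure how much of $(M,v)$, respectively $M$, can be learned by time $t$. The first half of \emph{Condition C} says that the original clusters are already visible.

\medskip\noindent
\textbf{(C1)} For $t\ge\theta_1$, $\Phi_t$ has a unique maximizer $Q_t$. It is positive definite and locally Lipschitz in $t$.
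\medskip

Let $Y=Q_t^{1/2}a+z$ and $w_j=P(a=\alpha_j\mid Y)$. Define
\begin{equation}\label{tau}
\kappa_{jl}(t)=E[w_jw_l],\qquad \tau_t(\theta)=\kappa_{11}(t)\int_0^t\delta_\theta(s)^4\,ds .
\end{equation}
The second half excludes a discontinuous appearance of the new cluster.

\medskip\noindent
\textbf{(C2)} If $\theta\in\Theta$, $t\ge\theta_1$ and $\tau_t(\theta)<1$, then $Q_t\oplus0$ is the unique maximizer of $\Phi_{t,\delta_\theta}$.

\begin{proposition}\label{prop:C}
Condition C holds in each of the following cases.

(i) $\theta_1\ge t_*$ and $f(s)=f_0(\lambda s)$ with $0<\lambda\le\lambda_*$. Here $f_0$ is any profile, $t_*$ depends only on the law of $(a,b)$, and $\lambda_*>0$ depends only on that law and $f_0$.

(ii) $k=1$ and $b=\pm1$, for any $f$ and $\Theta$.
\end{proposition}

See Appendix A for the proof. Condition C is assumed from now on.

The function $\kappa_{11}$ is locally Lipschitz with values in $[\pi_1^2,1]$. It is also nondecreasing, as noted after Lemma~\ref{lem:anchor}. Hence $\tau_t(\theta)$ increases continuously and strictly from $0$ to $\infty$ on $t\ge\theta$.

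\begin{definition}
The \emph{actualization time} $t_c(\theta)$ is the solution of $\tau_t(\theta)=1$. The \emph{transition period} is $(\theta,t_c(\theta))$. An \emph{alarm} $\hat t$ is a possibly randomized stopping time of the stream, with $\hat t=\infty$ if it is never raised. Its \emph{false alarm probability} is $P_0(\hat t<\infty)$.
\end{definition}

The next theorem justifies the name. An estimator $\hat v$ is a possibly randomized unit vector computed from the data up to time $t$. It may use $\theta$.

\begin{theorem}\label{thm:act}
Assume Condition C.

(i) If $\theta_1\le t<t_c(\theta)$, every estimator has $E_\theta(\hat v^\top v)^2/m\to0$. The laws of the data up to $t$ under $P_\theta$ and $P_0$ are mutually contiguous.

(ii) If $t>t_c(\theta)$, some estimator has $\liminf E_\theta(\hat v^\top v)^2/m>0$.

(iii) For each $\eta>0$ there are alarms with $P_0(\hat t<\infty)\to0$ and $P_\theta(\hat t\le t_c(\theta)+\eta)\to1$ for all $\theta\in\Theta$.
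\end{theorem}

See Appendix B for the proof.

\section{Continuous Model Selection}

\subsection{Limit Law of the Bayes Factors}

Let $L_t(\theta)$ be the likelihood ratio of $P_\theta$ to $P_0$ for the data up to time $t$. Its logarithm is the codelength saved by using the Bayes mixture code with a split.

Symmetric clusters cannot be told apart by their names. Let $\G$ be the finite group of orthogonal matrices that preserve the law of $a$, and put $\Orb=\{j:\alpha_j\in\G\alpha_1\}$. By uniqueness, $Q_t$ commutes with $\G$, so $\kappa_{jj}=\kappa_{11}$ for $j\in\Orb$. For $j,l\in\Orb$ and $\theta_1\le t<t_c(\theta)\wedge t_c(\theta')$ define
\[
K_t(\theta,j;\theta',l)=-\frac12\log\Bigl(1-\kappa_{jl}(t)\int_0^t\delta_\theta^2\delta_{\theta'}^2\Bigr),\qquad
V_t(\theta)=-\frac12\log(1-\tau_t(\theta)).
\]

\begin{theorem}\label{thm:field}
Assume Condition C. There is a centred Gaussian field $\zeta_t(\theta,j)$, indexed by $\theta\in\Theta$, $j\in\Orb$ and $\theta_1\le t<t_c(\theta)$, with
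\[
E\,\zeta_t(\theta,j)\zeta_{t'}(\theta',l)=K_{t\wedge t'}(\theta,j;\theta',l).
\]
Under $P_0$, in the sense of finite-dimensional distributions in $(t,\theta)$,
\begin{equation}\label{limit}
L_t(\theta)\ \Longrightarrow\ \mathcal L_t(\theta)=\frac1{|\Orb|}\sum_{j\in\Orb}\exp\Bigl\{\zeta_t(\theta,j)-\frac12V_t(\theta)\Bigr\}.
\end{equation}
Under $P_{\theta^*}$ the same holds for times before $t_c(\theta^*)$, with $K_t(\theta,j;\theta^*,1)$ added to $\zeta_t(\theta,j)$.
\end{theorem}

The proof, in Appendix B, starts by rotating $v$ onto the first axis. The other coordinates then form a stream without a change. We show that restoring the first coordinate shifts each log-likelihood ratio by a constant, once the symmetry has been broken. These shifts force the limit to be Gaussian.

The field has independent increments in $t$. In particular, each $\zeta_t(\theta,j)$ is a Brownian motion run with the clock $V_t(\theta)$, which diverges at $t_c(\theta)$.

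Following \cite{YH}, define Ddim as the posterior mean of the number of clusters. We use the exact posterior given the whole past, where \cite{YH} uses an annealed posterior built from normalized maximum likelihood codes. With equal prior weights on $P_0$ and $P_\theta$, this gives
\[
\overline{\rm Ddim}_t=k+\frac{L_t(\theta)}{1+L_t(\theta)},\qquad t>\theta .
\]

\begin{corollary}
On the transition period, $\overline{\rm Ddim}_t$ converges in finite-dimensional distributions to a continuous process with values in $(k,k+1)$. As $t\uparrow t_c(\theta)$, the limit tends almost surely to $k+1$ under $P_\theta$, and to $k$ under $P_0$.
\end{corollary}

\begin{proof}
In the clock $V$, every exponent in \eqref{limit} is a Brownian motion with drift $-1/2$ under $P_0$. Under $P_\theta$ the exponent with $j=1$ has drift $+1/2$.
\end{proof}

\subsection{Dependence on the Onset}

\begin{lemma}\label{lem:log}
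The map $t_c$ is increasing and bi-Lipschitz on $\Theta$. Uniformly over $\theta\le\theta'$ in $\Theta$ and $\theta_1\le t<t_c(\theta)$,
\begin{equation}\label{logcor}
K_t(\theta,1;\theta',1)=\frac12\log\frac1{(t_c(\theta)-t)+(\theta'-\theta)}+O(1).
\end{equation}
\end{lemma}

\begin{proof}
The function $\mathcal I(s)=\int_{-\infty}^sf^4$ is convex, and $\theta=t_c-\mathcal I^{-1}(1/\kappa_{11}(t_c))$. The subtracted term is nonincreasing and Lipschitz in $t_c$, which proves the first claim.

Since $\delta_{\theta'}\le\delta_\theta$ and $\tau_t(\theta)<1$, the Cauchy--Schwarz inequality gives
\[
\tau_t(\theta')\le\kappa_{11}(t)\int_0^t\delta_\theta^2\delta_{\theta'}^2\le\sqrt{\tau_t(\theta')}.
\]
So it suffices to show that $1-\tau_t(\theta')\asymp t_c(\theta')-t$. The upper bound is Lipschitz continuity. The lower bound follows from monotonicity of $\kappa_{11}$ and convexity of $\mathcal I$, which give $\tau_t(\theta')\le(t-\theta')_+/(t_c(\theta')-\theta')$.
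\end{proof}

The coefficient $1/2$ in \eqref{logcor} is the same for every mixture and profile. It determines both exponents in the next section.

\section{Model Change Sign Detection}

\subsection{A Thresholding Method}

Take equally spaced candidates $\theta_1=\vartheta_0<\dots<\vartheta_N=\theta_2$, and inspection times $s_i=t_c(\vartheta_i)$. Given a threshold $x$, raise the alarm at the first $s_i$ for which
\begin{equation}\label{score}
{\rm Score}(s_i)=\frac1N\sum_{l>i}L_{s_i}(\vartheta_l)>x .
\end{equation}
This resembles the thresholding method of \cite{YH}. The difference is that a candidate is dropped from the average when its own actualization time arrives.

\subsection{The Optimal Probability of a Warning}

For a lead $\eta>0$, that is, $\eta m$ observations, put
\[
{\rm Warn}_\eta(\hat t)=\frac1{\theta_2-\theta_1}\int_\Theta P_\theta\bigl(\theta<\hat t\le t_c(\theta)-\eta\bigr)\,d\theta .
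\]

\begin{theorem}\label{thm:main}
Assume Condition C. There are constants $c,C>0$ such that the following hold for all $\varepsilon\in(0,1)$.

(i) Every sequence of alarms with false alarm probability at most $\varepsilon$ satisfies, for every fixed $\eta>0$,
\[
\limsup_{m\to\infty}{\rm Warn}_\eta(\hat t)\le C\varepsilon^{3/4}.
\]

(ii) For suitable $x$ and $N$, the alarm \eqref{score} has false alarm probability at most $\varepsilon$ for all large $m$, and with $\eta=c\sqrt\varepsilon$,
\[
\liminf_{m\to\infty}{\rm Warn}_\eta(\hat t)\ge c\,\varepsilon^{3/4}.
\]
\end{theorem}

See Appendix C for the proof. It shows that the limiting score crosses a high level $x$ with probability at most $Cx^{-4}$ when there is no change, and before actualization with probability at least $cx^{-3}$ when there is one. Part (i) covers every method applied to the stream \eqref{model}, including those of \cite{YH}.

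\subsection{Sure Warnings}

\begin{definition}
A set $\Theta'\subset\Theta$ \emph{admits sure warning} if for every $\varepsilon>0$ there are $\eta>0$ and alarms with false alarm probability at most $\varepsilon$ such that
\[
\liminf_{m\to\infty}P_\theta\bigl(\theta<\hat t\le t_c(\theta)-\eta\bigr)\ge1-2\varepsilon\qquad\text{for all }\theta\in\Theta'.
\]
\end{definition}

\begin{theorem}\label{thm:dim}
Assume Condition C. A compact set $\Theta'\subset\Theta$ admits sure warning if its Hausdorff dimension is less than $1/4$. It does not if its Hausdorff dimension is greater than $1/4$.
\end{theorem}

See Appendix D for the proof. A known onset, or a finite list of onsets, therefore admits sure warning. The obstruction in Theorem~\ref{thm:main} comes from not knowing when to look.

\section{Conclusion}

For a gradual cluster split satisfying Condition C, there is a period in which the new cluster cannot be estimated but the posterior number of clusters already responds to it. We have found the limit law of that response. With a known onset it gives a sure warning. With a uniformly distributed onset, the best warning probability is of order $\varepsilon^{3/4}$.

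Several questions remain. We let $m\to\infty$ at a fixed lead, so leads of $o(m)$ observations are not covered. Our alarm uses exact Bayes factors and a known profile, geometry and noise level, and we have not given an efficient or adaptive version. Onset sets of dimension exactly $1/4$ are not classified.

\appendix

\section{Proof of Proposition \ref{prop:C}}

We use the Gaussian channel identities of \cite{GSV,PP}. If $\bar u$ and $\Sigma_u$ are the posterior mean and covariance of $u=(a,b)$ given $B^{1/2}u+z$, then
\begin{equation}\label{deriv}
\nabla\psi(B)=\tfrac12E\,\bar u\bar u^\top,\qquad \nabla^2\psi(B)[H,H]=\tfrac12E\tr(H\Sigma_uH\Sigma_u).
\end{equation}
As $u$ is bounded, the derivatives of each order are bounded on the cone $B\succeq0$.

Write $B=\left(\begin{smallmatrix}A&e\\e^\top&q\end{smallmatrix}\right)$, $\gamma=e^\top(I-A)^{-1}e$ and $\Delta=\tr(I-A)$. Then $\gamma<1$ and $|e|^2\le\Delta\gamma$. A Schur complement gives
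\begin{equation}\label{J}
J(B)=J(A)-\frac q2-\frac12\log(1-q-\gamma)\ge J(A)+\frac\gamma2+\frac{q^2}4+\frac{q^3}6 .
\end{equation}

(i) Let $\kappa(A)\ge\pi_1^2$ be the value of $Ew_1^2$ for the channel $A^{1/2}a+z$. Expand $\psi$ about $A\oplus0$. The linear term vanishes because $E[b\mid a]=0$. For $D=I\oplus\delta$ with $\delta\le1$ we get
\[
\psi(DBD)\le\psi(A\oplus0)+\tfrac14\delta^4q^2\kappa(A)+C\delta^2|e|^2+C\delta^6q^3 .
\]
Consider a function $\delta$ with $\int_0^t\delta^4\le\pi_1^{-2}$ and $\sup_{[0,t]}\delta\le\delta_*$. Then $\int_0^t\delta^2\le C\sqrt t$. For small $\delta_*$, \eqref{J} yields
\begin{equation}\label{Phibound}
\Phi_{t,\delta}(B)\le\Phi_t(A)+\frac{q^2}4\Bigl(\kappa(A)\int_0^t\delta^4-1\Bigr)+C\sqrt t\,\Delta\gamma-\frac\gamma2-\frac{q^3}8 .
\end{equation}

The $\alpha_j$ span $\R^r$, and distinct Gaussian translates are linearly independent. So the gradient of $A\mapsto\psi(A\oplus0)$ is uniformly positive definite on $I/2\preceq A\preceq I$. It follows that $\psi(A\oplus0)\le\psi(I\oplus0)-c\Delta$ for all $0\preceq A\prec I$. On the other hand,
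\[
\Phi_t((1-1/t)I)\ge t\psi(I\oplus0)-C\log t .
\]
For large $t$, all maximizers of $\Phi_t$ and of $\Phi_{t,\delta}$ therefore have $\Delta\le C\log t/t$.

On this convex set the Hessian of $\Phi_t$ is at most $Ct-ct^2/\log^2t\le-2t$. This proves (C1), with smoothness in $t$ from the implicit function theorem. It also gives $\Phi_t(A)\le\Phi_t(Q_t)-t|A-Q_t|^2$ there.

Now let $\kappa(Q_t)\int_0^t\delta^4\le1$. The second term of \eqref{Phibound} is at most $Cq^2|A-Q_t|\le\frac t2|A-Q_t|^2+Cq^4/t$. For $t\ge t_*$, a maximizer $B$ thus satisfies
\[
\Phi_{t,\delta}(B)\le\Phi_t(Q_t)-\tfrac t2|A-Q_t|^2-\gamma/4-q^3/16,
\]
so $B=Q_t\oplus0$. Finally, $\tau_t(\theta)<1$ implies $\int_0^{\lambda(t-\theta)_+}f_0^4\le\lambda\pi_1^{-2}$. For small $\lambda$ this forces $\delta_\theta(t)\le\delta_*$, and (C2) follows.

(ii) Here $r=1$ and $\psi(DBD)=\alpha_1^2A/2+\phi(\delta^2q)$, where $\phi(0)=0$ and $\phi'(y)=\frac12E\tanh(y+\sqrt yz)\le y/2$. So $Q_t=t\alpha_1^2/(1+t\alpha_1^2)$, $\kappa_{11}=1$ and $\phi(y)\le y^2/4$. Now (C2) follows from \eqref{J}. \qed

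\section{Proofs of Theorems \ref{thm:act} and \ref{thm:field}}

\subsection{Setting and the mutual information formula}

A \emph{scenario} $\omega=(\delta,j)$ is the model in which cluster $j\in\Orb$ splits with amplitude $\delta=\lambda\delta_\theta$, where $\lambda\in[0,1]$. It is \emph{latent} at $t$ if $\theta_1\le t<t_c(\theta)$. The scenario with $\lambda=0$ is denoted by $0$ and is latent at all $t\ge\theta_1$. The law of the stream does not depend on $j$.

Fix $t\ge\theta_1$ and write $Q=Q_t$. The potential of a latent scenario has the unique maximizer $Q\oplus0$. For $\lambda=1$ this is (C2) and symmetry, and for $\lambda=0$ it follows from \eqref{J}. In between, let $D=I\oplus\lambda$. The eigenvalues of $DBD$ are at most those of $B$, so $\Phi_{t,\lambda\delta_\theta}(B)\le\Phi_{t,\delta_\theta}(DBD)$, which gives the claim.

Let $\bar a$ and $\Sigma$ be the conditional mean and covariance of $a$ given $Y$. By \eqref{deriv}, the first and second order conditions at $Q$ give
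\begin{equation}\label{opt}
R:=Q(I-Q)^{-1}=tE\,\bar a\bar a^\top,\qquad tE(x^\top\Sigma x)^2\le\bigl(x^\top(I+R)x\bigr)^2\quad(x\in\R^r).
\end{equation}

Let $U$ have rows $u_i=(a_i,\delta(i/m)b_i)$, let $A$ consist of its first $r$ columns, and put $N=(M,v)$. The data matrix is $X=\sigma+G$, where $\sigma=UN^\top/\sqrt m$. We allow $o(m)$ rows to be deleted, and we allow the number of columns to be any $p=m+O(1)$. Every statement holds for all such sequences.

We also use a side observation $W=Nh^{1/2}+G'$ of \emph{strength} $h\succeq0$. Here $G,G'$ are standard Gaussian. Such perturbations are a standard device in Bayesian inference \cite{Bar}.

Let $Z$ be the density of $(\sqrt\nu\sigma+G,W)$ relative to the standard Gaussian law. For any scenario, latent or not, under its own law,
\begin{equation}\label{RS}
\frac1m\log Z\ \xrightarrow{L^1}\ F(\nu,h)=\max_{0\preceq B\prec I}\Bigl\{\int_0^t\psi(\nu D_sBD_s)\,ds-J(B)+\frac12\tr hB\Bigr\}.
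\end{equation}
Convergence of the mean is the result of Reeves \cite[Proposition~1, Theorem~1 and Corollary~1]{Reeves}; see also \cite{Mio}. His theorem allows independent rows with different laws, and the Gaussian factor is truncated as in his corollary. To put his formula in the form \eqref{RS}, eliminate the overlap of $U$ by convex duality. Then use that $\psi$ is increasing, and that its analogue for a Gaussian row, at strength $H$, is $\max_B\{\frac12\tr HB-J(B)\}$.

To see that $\log Z$ concentrates, take $\nu=1$ and append $W^\top$ to $X$ as extra rows:
\[
\tilde X=\tilde UN^\top/\sqrt m+\tilde G,\qquad \tilde U=\begin{pmatrix}U\\ \sqrt m\,h^{1/2}\end{pmatrix},\qquad S_U=\tilde U^\top\tilde U/m .
\]
Then $E[N\mid U,\tilde X]=\tilde X^\top\tilde U(I+S_U)^{-1}/\sqrt m$. The gradient of $\log Z$ is the posterior mean of $\tilde UN^\top/\sqrt m$. It has norm at most $C\|\tilde X\|$, and its part in one row of $X$ has norm at most $C\|\tilde X\|/\sqrt m$. The Gaussian Poincar\'e inequality in $(N,\tilde G)$ and the Efron--Stein inequality in $U$ give $\Var\log Z=O(m)$.

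We write $\approx$ when two matrices differ by $o_P(\sqrt m)$ in Frobenius norm. The normalized squared norms below are uniformly integrable, so convergence in probability and in mean are interchangeable. Until Sec.~B.6, all scenarios are latent.

\subsection{The posterior at leading order}

Let $\D=(X,W)$ with $h=h_m\to0$, and let a bar denote the conditional mean given $\D$. Call $\D$ \emph{saturated} if $E|\bar N|^2/m\to\tr Q$.

\begin{lemma}\label{lem:sat}
(i) Always $\limsup E|\bar N|^2/m\le\tr Q$.

(ii) If $h$ is a multiple of $I$ tending to zero slowly enough, then $\D$ is saturated, and remains so after any two rows are deleted.

(iii) If $\D$ is saturated, then $\bar N^\top\bar N/m\to Q\oplus0$ in probability, $E|\Cov(N\mid\D)|=o(m)$, and $E[\sigma\mid\D]\approx\bar A\bar M^\top/\sqrt m$. Here $\Cov$ is the covariance matrix of all entries of $N$.
\end{lemma}

\begin{proof}
Add an independent side observation of strength $\epsilon\Gamma$, with $\Gamma\succeq0$. Given $\D$, the expected increase of $\log Z$ is the divergence of the conditional law of this observation from the standard Gaussian law. It is at least half the squared norm of the conditional mean, namely $\frac\epsilon2\tr(\Gamma\bar N^\top\bar N)$. Uniqueness of the maximizer gives $F(1,\epsilon\Gamma)-F(1,0)=\frac\epsilon2\tr\Gamma(Q\oplus0)+o(\epsilon)$. Also, $m^{-1}E\log Z$ is uniformly Lipschitz in $h$. So \eqref{RS} implies
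\[
E\bigl(\tr\Gamma(\bar N^\top\bar N/m-Q\oplus0)\bigr)_+\to0 .
\]
This proves (i). Applied to $\Gamma$ and $I-\Gamma$ for $0\preceq\Gamma\preceq I$, it also proves the first claim of (iii).

For $h=\epsilon I$, the function $m^{-1}E\log Z$ is convex in $\epsilon$ with derivative $E|\bar N|^2/(2m)$. Moreover $F(1,\epsilon I)-F(1,0)\ge\frac\epsilon2\tr Q$. A diagonal argument gives (ii). It is uniform over the deleted rows, because deleting two rows changes $E\log Z$ by $O(1)$.

For the covariance, add an observation of strength $\epsilon I$ to $\D$. The new posterior mean and covariance satisfy $\frac d{d\epsilon}E|\bar N_\epsilon|^2=E|\Cov_\epsilon|^2$. So $E|\Cov_\epsilon|^2\le Cm^{3/2}$ for some $\epsilon\le m^{-1/2}$. The law of total covariance, (i) and saturation give
\[
E|\Cov(N\mid\D)|\le E|\Cov_\epsilon|+E|\bar N_\epsilon-\bar N|^2=o(m).
\]
Thus two independent posterior draws satisfy
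\begin{equation}\label{decor}
(N^1-\bar N)^\top(N^2-\bar N)=o_P(m).
\end{equation}
Expanding the squared norm of $E[U(N-\bar N)^\top\mid\D]/\sqrt m$ with two draws shows that it is $o_P(m)$. Since $\bar v\approx0$, the last claim follows.
\end{proof}

\begin{lemma}\label{lem:labels}
(i) Let $\D$ be saturated and let $\Xi$ be a bounded deterministic matrix of fixed size. With fresh Gaussian noise $G''$, the conditional laws of $N\Xi/\sqrt m+G''$ and $\bar N\Xi/\sqrt m+G''$ given $\D$ differ by $o_P(1)$ in total variation.

(ii) Suppose that $\D$ remains saturated after any two rows are deleted. The following hold uniformly in $i\ne i'$, with total variation errors $o_P(1)$. The labels $(a_i,b_i)$ and $(a_{i'},b_{i'})$ are independent under the posterior, and the posterior law of $(a_i,b_i)$ is that of $a_i$ combined with the prior law of $b$ given $a$. Moreover, the posterior probability vectors of $a_i$ and $a_{i'}$ converge in law to independent copies of $w=(w_1,\dots,w_k)$. In particular, $\bar A^\top\bar A/m\to R$.
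\end{lemma}

\begin{proof}
(i) Condition the posterior on $|N-\bar N|\le C\sqrt m$, which costs $o_P(1)$ for large $C$. The chi-square divergence of the resulting mixture from the second law is the average over two draws of
\[
\exp\bigl\{m^{-1}\tr\Xi^\top(N^1-\bar N)^\top(N^2-\bar N)\Xi\bigr\}-1 .
\]
The exponent is bounded and tends to zero by \eqref{decor}.

(ii) Apply (i) to the data without rows $i,i'$, with $\Xi=(u_i,u_{i'})$ for each possible value of the labels. The joint law of the labels and all the data changes by $o(1)$ if these two rows are generated from $\bar N$, computed without them. In that model the two rows are conditionally independent, and the likelihood of $u_i$ is proportional to
\[
\exp\{u_i^\top\bar N^\top x_i/\sqrt m-u_i^\top\bar N^\top\bar Nu_i/(2m)\}.
\]
This is the Gaussian channel of strength $\bar N^\top\bar N/m\to Q\oplus0$. The last claim follows from Chebyshev's inequality and \eqref{opt}.
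\end{proof}

\begin{lemma}\label{lem:robust}
Let $\hat\sigma=E[\sigma\mid X]$. Then $E|\hat\sigma|^2/m\to\tr QR$. If a random variable $\Omega$ has conditional mutual information $I(\sigma;\Omega\mid X)=o(m)$, then $E[\sigma\mid X,\Omega]\approx\hat\sigma$.
\end{lemma}

\begin{proof}
At $h=0$, the function $F_m(\nu)=m^{-1}E\log Z$ is convex, and $F_m'(1)=E|\hat\sigma|^2/(2m)$. Its limit is differentiable at $1$ with derivative $\frac12\tr QR$, by uniqueness of the maximizer. This proves the first claim.

Let $X^+=\sqrt\epsilon\sigma+G^+$ with fresh noise. Bounding a divergence by the squared mean as before,
\[
\tfrac\epsilon2E|E[\sigma\mid X,\Omega]|^2\le m\{F_m(1+\epsilon)-F_m(1)\}+I(X^+;\Omega\mid X).
\]
The last term is at most $I(\sigma;\Omega\mid X)$. Let $m\to\infty$ and then $\epsilon\to0$, and use orthogonality of martingale increments.
\end{proof}

The lemma applies to $\Omega=W$, since $I(N;W)\le\frac p2\tr h$.

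An \emph{anchor} is a side observation of $M$ alone, $W=\sqrt h\,M+G'$, with a scalar $h\to0$ such that $hm\to\infty$. It serves to name the clusters.

\begin{lemma}\label{lem:anchor}
Anchored data are saturated. Moreover, $\bar M\approx\hat M\hat g$, where $\hat M$ is a function of $X$ alone and $\hat g\in\G$ is a function of $(X,W)$.
\end{lemma}

\begin{proof}
Set aside $\lfloor\sqrt m\rfloor$ rows and compute $\hat\sigma$ from the others. For these rows, use temporarily the side observation of Lemma~\ref{lem:sat}(ii). Lemmas~\ref{lem:sat}--\ref{lem:robust} give
\[
\hat\sigma^\top\hat\sigma/m=\bar MR\bar M^\top/m+o_P(1),\qquad \bar M^\top\bar M/m\to Q\succ0 .
\]
Let the orthonormal columns of $e$ be the top $r$ eigenvectors of $\hat\sigma^\top\hat\sigma$. Then $ee^\top\bar M\approx\bar M$. The covariance bound gives $e^\top(N-\bar N)=o_P(\sqrt m)$. Hence, for a random orthogonal matrix $O$,
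\[
e^\top N/\sqrt m=(OQ^{1/2},0)+o_P(1).
\]

The empirical law of $e^\top x_i$ over the reserved rows thus approaches the law of $OQ^{1/2}a+z$. Choose an orthogonal $\hat O$ that fits it best in bounded Lipschitz distance. By compactness and injectivity of Gaussian convolution, $\hat O^\top O$ approaches the group of orthogonal symmetries of the law of $Q^{1/2}a$. Such a symmetry preserves the law of $Q^{1/2}\bar a$. So it commutes with the second moment $Q^2(I-Q)^{-1}/t$, hence with $Q$, and it belongs to $\G$.

Put $\hat M=\sqrt m\,e\hat OQ^{1/2}$. Then $\hat M^\top\hat M=mQ$ and $\hat M^\top M/m=gQ+o_P(1)$ for a random $g\in\G$. For an anchor, $\hat M^\top W/(m\sqrt h)=gQ+o_P(1)$. This yields $\hat g$ with $P(\hat g=g)\to1$. The estimator $(\hat M\hat g,0)$ of $N$ has mean squared error $m(r+1-\tr Q)+o(m)$. By Lemma~\ref{lem:sat}(i), the posterior mean does no better. Both claims follow from the Pythagorean identity.
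\end{proof}

Lemmas~\ref{lem:sat}(iii) and \ref{lem:labels} therefore apply to anchored data. In particular,
\begin{equation}\label{nov}
\|E[vv^\top\mid\D]\|=o_P(m),
\end{equation}
which proves the first claim of Theorem~\ref{thm:act}(i).

For scenario $0$ the argument has used only (C1). It identifies $Q_t$ as $\lim E\bar M^\top\bar M/m$, which increases with the data. So $Q_t$, and hence $\kappa_{11}(t)$, is nondecreasing.

\subsection{Removing the direction of the split}

Fix an anchor, and let $\omega'=(\delta',l)$ be the true scenario. Stars mark the true labels. Integrating out $N$, the density of any scenario $\omega$ is
\begin{gather*}
Z_\omega(\tilde X)=E_{U\sim\omega}\prod_{y}\Lambda_U(y),\\
\Lambda_U(y)=\frac{\exp\{\frac12H^\top(I+S_U)^{-1}H\}}{\det(I+S_U)^{1/2}},\qquad H=\frac{\tilde U^\top y}{\sqrt m},
\end{gather*}
where $y$ runs over the columns of $\tilde X$. The product depends on $\tilde X$ only through $\tilde X\tilde X^\top$, and $\Lambda_U\ge c>0$.

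Rotate $\R^p$ by a matrix depending on $v$ so that $v$ lies on the positive first axis. Write $\tilde X=(y,\tilde X')$ with $y$ the first column. \emph{Whatever $\omega'$ is, $(\tilde X',A^*)$ has the law of scenario $0$ with $p-1$ columns.}

Let $\av\cdot_\omega$ and $\av\cdot'_\omega$ be the posterior averages that scenario $\omega$ assigns given $\tilde X$ and $\tilde X'$. From now on, $\Lambda$ and $H$ refer to the first column. For functions $\phi$ of $U$,
\begin{equation}\label{tilt}
Z_\omega(\tilde X)=Z_\omega(\tilde X')\av\Lambda'_\omega,\qquad \av\phi_\omega=\av{\phi\Lambda}'_\omega/\av\Lambda'_\omega .
\end{equation}
In the original coordinates, $H=(\tilde X^\top\tilde U/\sqrt m)^\top v/|v|$. The matrix in parentheses has norm $O_P(\sqrt m)$ and is independent of $v$ given the data. By \eqref{nov},
\begin{equation}\label{Hsmall}
E\av{|H|^2}_\omega=o(m).
\end{equation}

\begin{lemma}\label{lem:ref}
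Let $\bar A'=E[A^*\mid\tilde X']$. Then $\av A_{\omega'}\approx\bar A'$.
\end{lemma}

\begin{proof}
On data and signal matrices, a prime denotes deletion of the first rotated coordinate. Draw $(U^1,N^1)$ from $\av\cdot_{\omega'}$ and put $\sigma^1=(U^1N^{1\top}/\sqrt m)'$. Given $\tilde X'$, the variables $\sigma'\to y\to U^1\to\sigma^1$ form a Markov chain. By \eqref{tilt} and \eqref{Hsmall},
\[
I(\sigma';\sigma^1\mid\tilde X')\le E\,{\rm KL}\bigl(\av\cdot_{\omega'}\,\big\|\,\av\cdot'_{\omega'}\bigr)\le\tfrac12E\av{|H|^2}_{\omega'}+C=o(m),
\]
where the divergence is between laws of $U$.

Apply Lemma~\ref{lem:robust} to scenario $0$, with data $X'$ and $\Omega=(W',\sigma^1)$. Write $\hat\sigma_0=E[\sigma'\mid X']$ and $\check\sigma=\av{UN^\top}_{\omega'}/\sqrt m$. Then
\[
E\,\check\sigma'\cdot\hat\sigma_0=E\,\sigma^1\cdot\hat\sigma_0=E\,\sigma^1\cdot\sigma'+o(m)=E\,\check\sigma'\cdot\sigma'+o(m).
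\]
The first column of $\check\sigma$ has norm at most $C\av{|H|}_{\omega'}$, so it is negligible. The right side is therefore $E|\check\sigma|^2+o(m)=m\tr QR+o(m)$. Both $\check\sigma'$ and $\hat\sigma_0$ have this expected squared norm, so $\check\sigma'\approx\hat\sigma_0$.

Multiply on the right by the true $M/\sqrt m$, with its first row removed. That row is $O_P(1)$. Lemma~\ref{lem:sat}(iii) gives $\bar M^\top M/m\to Q$ in both models, and hence $\av A_{\omega'}Q\approx\bar A'Q$.
\end{proof}

Say that $\omega$ \emph{agrees} with $\omega'$ if, under $\omega'$, the following hold with total variation errors whose averages over rows, or pairs of rows, are $o_P(1)$.
\begin{itemize}
\item The labels of two rows are independent under $\av\cdot_\omega$.
\item The law of $(a_i,b_i)$ under $\av\cdot_\omega$ is the law of $a_i$ under $\av\cdot_{\omega'}$, combined with the prior law of $b$ given $a$ in $\omega$.
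\end{itemize}
Each scenario agrees with itself, by Lemma~\ref{lem:labels}. For $\omega=(\delta,j)$, put $\tau(\omega,\omega')=\kappa_{jl}(t)\int_0^t\delta^2\delta'^2<1$.

\begin{lemma}\label{lem:cav}
If $\omega$ agrees with $\omega'$, then under $\omega'$,
\[
\av\Lambda'_\omega=\Gamma_m\,(1-\tau(\omega,\omega'))^{-1/2}+o_P(1),
\]
where $\Gamma_m$ is tight, is bounded below by a positive constant, and does not depend on $\omega$.
\end{lemma}

\begin{proof}
\emph{Step 1: empirical moments.} Let $\bar a_i'$ be the rows of $\bar A'$. Put $\Delta_i=u_i-(\bar a'_i,0)$ and $d_i=1+\delta'(i/m)^2\,1\{a_i^*=\alpha_l\}$. For independent draws $U,U^2$ from $\av\cdot_\omega$, in probability,
\begin{equation}\label{mom}
\begin{gathered}
S_U\to S,\qquad \frac1m\sum\Delta_ia_i^{*\top}\to0,\\
\frac1m\sum d_i\Delta_i\Delta_i^\top\to S',\qquad \frac1m\sum d_i\Delta_i(\Delta_i^2)^\top\to0,
\end{gathered}
\end{equation}
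where $\Delta^2_i$ belongs to $U^2$ and, with integrals over $[0,t]$,
\begin{align*}
S&=(tE\Sigma+R)\oplus\Bigl(\pi_j\int\delta^2\Bigr),\\
S'&=\Bigl(tE\Sigma+E[w_l\Sigma]\int\delta'^2\Bigr)\oplus\Bigl(\pi_j\int\delta^2+\tau(\omega,\omega')\Bigr).
\end{align*}
Indeed, Lemma~\ref{lem:ref} lets us replace $\bar a_i'$ by $\av{a_i}_{\omega'}$. Given the unrotated data, $U,U^2,A^*$ are independent, and each has asymptotically pairwise independent rows. So the conditional variances vanish. Agreement and Lemma~\ref{lem:labels} give the conditional means.

By the Cauchy--Schwarz inequality and \eqref{opt},
\[
E[w_l\,x^\top\Sigma x]\int\delta'^2\le\sqrt{\tau(\omega',\omega')}\;x^\top(I+R)x .
\]
Thus $S'\preceq\varrho(I+S)$ for some $\varrho<1$.

\emph{Step 2: tails.} Let $M_1,W_1$ be the first rotated rows of the true $M$ and of $W$. Let $\mathcal F$ be generated by $\tilde X',A^*,|v|,M_1,W_1$. We have $y_i=\xi_i+a_i^{*\top}M_1/\sqrt m$, where
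\[
\xi_i=\delta'(i/m)\,b_i^*\,|v|/\sqrt m+g_{i1}.
\]
Given $\mathcal F$, the $\xi_i$ are independent and centred, with variances $d_i+o_P(1)$ uniformly in $i$. Decompose
\[
H=\bar H+T_U+\frac1m\sum\Delta_ia_i^{*\top}M_1,\qquad T_U=\frac1{\sqrt m}\sum\Delta_i\xi_i .
\]
Here $\bar H=(m^{-1/2}\sum\bar a_i'y_i+\sqrt hW_1,\,0)$ is tight and depends on neither $U$ nor $\omega$.

Let $\epsilon_m\to0$ slowly. Let $\mathcal U$ be the $\mathcal F$-measurable set of $U$ for which the first three limits in \eqref{mom} hold within $\epsilon_m$. Write $|x|_S^2=x^\top(I+S)^{-1}x$. By \eqref{Hsmall} and \eqref{mom}, the set $\{U\in\mathcal U,\ |T_U|_S\le\epsilon_m\sqrt m\}$ has $\av\cdot_\omega$-mass $1-o_P(1)$. By \eqref{tilt}, it contributes a fraction $1-o_P(1)$ of $\av\Lambda'_\omega$.

Work on the event $\bigl||v|^2/m-1\bigr|\le\epsilon_m$. Each $\xi_i$ is a Gaussian plus a bounded variable, and the $\Delta_i$ are bounded. So, uniformly over $U\in\mathcal U$,
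\[
\log E[e^{x^\top T_U}\mid\mathcal F]\le\tfrac12x^\top S'x+o(|x|^2)\qquad(|x|\le C\epsilon_m\sqrt m).
\]
Fix $\varrho<\varrho_1<\varrho_2<1$. Chernoff's bound over a finite net of directions gives
\[
P(|T_U|_S>s\mid\mathcal F)\le Ce^{-s^2/(2\varrho_1)}\qquad(s\le\epsilon_m\sqrt m).
\]
When $\bar H$ and $M_1$ are bounded, $\Lambda\le Ce^{|T_U|_S^2/(2\varrho_2)}$ on $\mathcal U$. The measure $\av\cdot'_\omega$ is $\mathcal F$-measurable. Fubini's theorem and Markov's inequality now show that
\begin{equation}\label{UI}
\bigl\langle\Lambda\,1\{U\in\mathcal U,\ s<|T_U|_S\le\epsilon_m\sqrt m\}\bigr\rangle'_\omega\to0
\end{equation}
in probability, as $m\to\infty$ and then $s\to\infty$. In particular, $\av\Lambda'_\omega$ is tight.

\emph{Step 3: the Gaussian integral.} Since $\Lambda\ge c$, \eqref{tilt} now gives
\begin{equation}\label{dom}
\av\phi'_\omega\le O_P(1)\av\phi_\omega\qquad(\phi\ge0),
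\end{equation}
and likewise for two draws. So \eqref{mom} also holds under $\av\cdot'_\omega$.

We use the random projection argument of \cite{DF}. Given $\mathcal F$ and two such draws, the central limit theorem makes $T_U,T_{U^2}$ asymptotically independent $N(0,S')$ vectors. Computing two moments shows that $\av{\phi(T_U)}'_\omega\to E\phi(T)$ in probability, for $T\sim N(0,S')$ and bounded continuous $\phi$. Together with \eqref{UI} and tightness of $\bar H$, this gives
\[
\av\Lambda'_\omega=\det(I+S)^{-1/2}E_T\exp\{\tfrac12|\bar H+T|_S^2\}+o_P(1).
\]
The integral factors over the two blocks. The first factor is $\Gamma_m$. The second is $(1+S_{bb}-S'_{bb})^{-1/2}=(1-\tau(\omega,\omega'))^{-1/2}$, where $bb$ denotes the last diagonal entry.
\end{proof}

Let $L^W_\omega=Z_\omega/Z_0$. Take $\omega=\omega'$ in Lemma~\ref{lem:cav} and use $\av\Lambda'_0\ge c$. Under $\omega$,
\[
L_\omega^W(\tilde X)\le O_P(1)\,L_\omega^W(\tilde X').
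\]
The ratio on the right is evaluated on null data, so it has mean one. Hence $L^W_\omega$ is tight under $\omega$. The ratio on the left is below $\epsilon$ with probability at most $\epsilon$. Hence $1/L^W_\omega$ is tight under scenario $0$ with $p-1$ columns. Since $p=m+O(1)$ is arbitrary, $\omega$ and $0$ are mutually contiguous. Discarding the anchor completes the proof of Theorem~\ref{thm:act}(i).

Next we show that all latent scenarios agree. Under $\omega$, consider two draws from $\av\cdot_\omega$. The fractions of rows with $a_i=a_i^2$ and with $a_i=a_i^*$ both tend to $E|w|^2$. By \eqref{dom}, the same holds under $\av\cdot'_\omega$. Let $w_i^\omega$ and $w_i^0$ be the posterior probability vectors of $a_i$ that the two scenarios compute from null data. The row averages of $E|w_i^\omega|^2$, $E\,w_i^\omega\cdot w_i^0$ and $E|w_i^0|^2$ thus have the same limit. So the average of $|w_i^\omega-w_i^0|^2$ tends to zero. This property and those of Lemma~\ref{lem:labels}(ii) needed for agreement concern functions of the data. Contiguity transfers them to every $\omega'$.

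We may now divide the conclusions of Lemma~\ref{lem:cav} for $\omega$ and $0$. Restoring the time index, under $\omega'$,
\begin{equation}\label{shift}
\log L^W_{t,\omega}(\tilde X)=\log L^W_{t,\omega}(\tilde X')+K_t(\omega,\omega')+o_P(1),
\end{equation}
where $K_t(\omega,\omega')=-\frac12\log(1-\tau(\omega,\omega'))$. The same rotation and anchor serve for all times.

\subsection{The shifts determine the law}

Consider indices $\iota=(t,\omega)$ with $\omega$ latent at $t$. Use finitely many times and onsets, all $j\in\Orb$ and all rational $\lambda$. Put $K(\iota,\iota')=K_{t\wedge t'}(\omega,\omega')$. By contiguity, the variables $\log L^W_\iota+\frac12K(\iota,\iota)$ are tight under scenario $0$. Let $\zeta$ be a subsequential joint limit. Extend $\zeta$ linearly and $K$ bilinearly to finite formal combinations of indices.

By \eqref{shift} with $\omega'=0$, the limit is the same for $\tilde X'$. The law of $\tilde X'$ does not depend on $\omega'$. So \eqref{shift} and Le Cam's third lemma \cite{vdV} give
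\begin{equation}\label{CM}
E[e^{\zeta(\mu)}\phi(\zeta)]=e^{K(\mu,\mu)/2}\,E\,\phi(\zeta+K(\cdot,\mu))
\end{equation}
when $\mu=(t',\omega')$ and $\phi\ge0$ depends on finitely many indices with times at most $t'$.

For fixed $t'$, the combinations $\mu$ that satisfy \eqref{CM} form a group. For a sum, apply the identity twice. For $-\mu$, apply it to $e^{-\zeta(\mu)}\phi(\zeta-K(\cdot,\mu))$. Removing the times one by one, the latest first, we obtain
\begin{equation}\label{mgf}
Ee^{\zeta(\mu)}=e^{K(\mu,\mu)/2}
\end{equation}
for every integer combination $\mu$. In particular, $E\cosh\zeta(\mu)=e^{K(\mu,\mu)/2}$. So $K$ is positive semidefinite, and $\zeta(\mu)\to0$ in probability along integer combinations with $K(\mu,\mu)\to0$.

Integer moments do not determine a lognormal law, so one more step is needed. Let $\iota^\lambda$ be $\iota$ with its amplitude multiplied by $\lambda$. For a positive integer $q$ put
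\[
\mu_n=\sum_{i=0}^{n-1}\bigl(\iota^{(i+1/q)/n}-\iota^{i/n}\bigr),\qquad
\chi_n=q\sum_{i=0}^{n-1}1_{[i/n,\,(i+1/q)/n]}-1 .
\]
The function $K(\iota^\lambda,\iota^{\lambda'})$ is smooth on $[0,1]^2$ and vanishes when $\lambda\lambda'=0$. Also $\chi_n\to0$ weakly in $L^2[0,1]$. Hence
\[
K(q\mu_n-\iota,\,q\mu_n-\iota)=\iint\chi_n(\lambda)\chi_n(\lambda')\,\partial_\lambda\partial_{\lambda'}K(\iota^\lambda,\iota^{\lambda'})\,d\lambda\,d\lambda'\to0 .
\]
So $\mu_n\to\iota/q$ in the seminorm given by $K$, and $\zeta(\mu_n)\to\zeta(\iota)/q$ in probability.

Every rational combination is approximated by integer ones in this way. The corresponding exponentials are bounded in $L^2$ by \eqref{mgf}. Thus \eqref{mgf} holds for rational $\mu$, and $\zeta$ is centred Gaussian with covariance $K$. The limit is unique, so the whole sequence converges. Its shift under $\omega'$ is given by \eqref{shift}.

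\subsection{Removing the anchor}

Fix $(t,\theta)$, work under scenario $0$, and put $\bar L^W=|\Orb|^{-1}\sum_{j\in\Orb}L^W_{t,(\delta_\theta,j)}$. Then $L_t(\theta)=E[\bar L^W\mid X]$. The substitution $(a,M)\mapsto(g^\top a,Mg)$ shows that $\bar L^W$ is unchanged when $W$ is replaced by $Wg$, for $g\in\G$.

Take two anchors $W,W^+$ with independent noise and strengths $h$ and $m^{-1/2}$. Together they are equivalent to one anchor. So $\bar L^W$, $\bar L^{W^+}$ and $\bar L^{W,W^+}$ have the same limit law. This law has mean one, so all three are uniformly integrable. If $L_1$ is a conditional expectation of $L_2$, then
\[
E\bigl[(\sqrt{L_2}-\sqrt{L_1})^2/\sqrt{L_1}\bigr]=2\bigl(E\sqrt{L_1}-E\sqrt{L_2}\bigr).
\]
Using this twice with $L_2=\bar L^{W,W^+}$ gives $\bar L^W-\bar L^{W^+}\to0$ in probability.

Let $hm\to\infty$ slowly enough. By Lemmas~\ref{lem:labels}(i) and \ref{lem:anchor}, the conditional law of $W$ given $(X,W^+)$ is within $o_P(1)$ in total variation of the Gaussian law with mean $\sqrt h\hat M\hat g$ and identity covariance. By $\G$-invariance, the conditional law of $\bar L^W$ is within $o_P(1)$ of a law that depends only on $X$. A median of that law is therefore $\bar L^{W^+}+o_P(1)$.

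Thus $\bar L^{W^+}$ is asymptotically a function of $X$. Uniform integrability gives $\bar L^{W^+}-L_t(\theta)\to0$ in $L^1$. By contiguity, the difference also tends to zero in probability under the latent alternatives. This proves Theorem~\ref{thm:field}. \qed

\subsection{After actualization}

Let $t>t_c(\theta)$ and $\omega=(\delta_\theta,1)$, with no anchor. By \eqref{deriv},
\[
\Phi_{t,\delta_\theta}(Q_t\oplus q)=\Phi_t(Q_t)+\tfrac14(\tau_t(\theta)-1)q^2+O(q^3).
\]
So the limits $F_\omega,F_0$ in \eqref{RS} satisfy $F_\omega>F_0$. On null data, Markov's inequality gives $m^{-1}\log Z_\omega\le F_0+o_P(1)$. On data from $\omega$ the limit is $F_\omega$.

By \eqref{tilt}, $\av\Lambda'_\omega\ge e^{2cm}$ with probability tending to one. A posterior draw $U$ then has $\Lambda\ge e^{cm}$, and so $|H|^2\ge2cm$, with probability tending to one. The matrix $X^\top U/\sqrt m$ has $r+1$ columns, of norm at most $C\sqrt m$ with high probability. Their inner products with $v/|v|$ are the entries of $H$. Normalizing a randomly chosen nonzero column proves Theorem~\ref{thm:act}(ii).

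For (iii), take $t=t_c(\theta)+\eta/2$ and test whether $m^{-1}\log Z_\omega>(F_\omega+F_0)/2$. Both errors tend to zero. The data under $P_{\theta'}$ and $P_\theta$ can be coupled within distance $C|v|\sup_{[0,t]}|\delta_\theta-\delta_{\theta'}|$, and the gradient of $\log Z_\omega$ has norm at most $C\|X\|$. So the same test works for all $\theta'$ near $\theta$, and $t\le t_c(\theta')+\eta$ for such $\theta'$. Finitely many of these neighbourhoods cover $\Theta$. Raise the alarm when one of their tests rejects. \qed

\section{Proof of Theorem \ref{thm:main}}

For a centred Gaussian field $\xi$ and a finite measure $\rho$, write
\[
\mathcal Z(\xi,\rho)=\int e^{\xi-\frac12\Var\xi}\,d\rho .
\]
We use two published results.
\begin{itemize}
\item Kahane's inequality \cite{Kah}: if the covariance of $\xi$ is pointwise at most that of $\xi'$, then $E\phi(\mathcal Z(\xi,\rho))\le E\phi(\mathcal Z(\xi',\rho))$ for convex $\phi$ of polynomial growth. Our covariances are bounded and piecewise continuous.
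\item The Fyodorov--Bouchaud formula \cite{Remy}, with $\gamma=1$ there: let $\xi_n$ be the random Fourier sum on the circle with covariance $\frac12\sum_{i\le n}i^{-1}\cos i(\varphi-\varphi')$, and let $\rho$ be the uniform probability measure. The martingale $\mathcal Z(\xi_n,\rho)$ converges in $L^1$. Its limit has the law of $\mathsf E^{-1/4}/\Gamma(3/4)$, where $\mathsf E$ is standard exponential.
\end{itemize}

\begin{lemma}\label{lem:chaos}
Let $\rho$ be uniform on $\Theta$ and $0<\eta\le1$. If the covariance of $\xi$ is at most $-\frac12\log(|\theta-\theta'|+\eta)+C_0$, then $E(\mathcal Z(\xi,\rho)-x)_+\le Cx^{-3}$ for all $x>0$, with $C$ independent of $\eta$.
\end{lemma}

\begin{proof}
Map $\Theta$ affinely onto a half circle and take $n=\lceil1/\eta\rceil$. For $|\varphi|\le\pi$ we have $\sum_{i\le n}i^{-1}\cos i\varphi=-\log(|\varphi|+1/n)+O(1)$. So the covariance of $\xi$ is at most that of $\xi_n+Cz$, where $z$ is an independent standard Gaussian. By the inequalities of Kahane and Jensen, the expectation is at most $E(Ce^{Cz}\mathsf E^{-1/4}-x)_+$. Finally, $P(Ce^{Cz}\mathsf E^{-1/4}>x)\le C'x^{-4}$.
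\end{proof}

\emph{Upper bound.} It suffices to treat small $\eta$. Let $\rho$ be any probability measure on $\Theta$, and put
\[
\mathcal Z_m=\int L_{t_c(\theta)-\eta}(\theta)\,\rho(d\theta),\qquad \xi_\eta(\theta)=\zeta_{t_c(\theta)-\eta}(\theta,1).
\]
The event $\{\hat t\le t_c(\theta)-\eta\}$ is determined at time $t_c(\theta)-\eta$. Changing measure at that time,
\[
\int P_\theta(\hat t\le t_c(\theta)-\eta)\,\rho(d\theta)\le E_0[\mathcal Z_m;\,\hat t<\infty]\le x\varepsilon+E_0(\mathcal Z_m-x)_+ .
\]
By Jensen's inequality, the last term does not decrease if the integral defining $\mathcal Z_m$ is replaced by an average over $n$ independent draws from $\rho$. Theorem~\ref{thm:field} applies to that average, because $(y-x)_+=y-\min(y,x)$ and all means equal one. Let $m\to\infty$ and then $n\to\infty$. Convexity removes the average over $\Orb$, whose terms have the same law. We obtain
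\begin{equation}\label{upper}
\limsup_{m\to\infty}\int P_\theta(\hat t\le t_c(\theta)-\eta)\,\rho(d\theta)\le x\varepsilon+E(\mathcal Z(\xi_\eta,\rho)-x)_+ .
\end{equation}
By Lemma~\ref{lem:log}, uniformly in $\eta$,
\begin{equation}\label{xicov}
E\,\xi_\eta(\theta)\xi_\eta(\theta')=-\tfrac12\log(|\theta-\theta'|+\eta)+O(1).
\end{equation}
For uniform $\rho$, Lemma~\ref{lem:chaos} bounds \eqref{upper} by $x\varepsilon+Cx^{-3}$. The choice $x=\varepsilon^{-1/4}$ proves (i).

\medskip
\emph{False alarms of the method \eqref{score}.} The method uses finitely many Bayes factors, so Theorem~\ref{thm:field} applies. In the limit under $P_0$, the score at $s_i$ is at most the martingale
\[
\frac1N\sum_{l=1}^N\mathcal L_{s_i\wedge s_{l-1}}(\vartheta_l).
\]
Its final value $\mathcal Z$ is an average over $\Orb$ of variables covered by Lemma~\ref{lem:chaos}, with piecewise constant fields and $\eta=1/N$. By Doob's inequality, uniformly in $N$,
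\begin{equation}\label{FA}
\limsup_{m\to\infty}P_0(\hat t<\infty)\le\frac2x\,E(\mathcal Z-x/2)_+\le C_1x^{-4}.
\end{equation}

\emph{Warnings of the method.} Let $\theta$ be in the middle third of $\Theta$, and let $y$ be large. Fix a large constant $n_0$, and take $N$ large in terms of $y$. For every integer $n_0\le n\le y$ there is then an inspection time $t_n<t_c(\theta)$ with $V_n:=V_{t_n}(\theta)\in[n,n+\frac12]$. By Lemma~\ref{lem:log}, $t_c(\theta)-t_n\asymp e^{-2n}$.

The interval $[\theta,\theta+e^{-2n}]$ contains at least $cNe^{-2n}$ candidates, and all of them enter ${\rm Score}(t_n)$. For any two points of this interval, the covariance \eqref{logcor} at $t_n$ is $V_n+O(1)$. Let $\mathsf D_n$ be the average of $\zeta_{t_n}(\vartheta,1)-\zeta_{t_n}(\theta,1)$ over these candidates, and put
\[
\mathsf S_n=\zeta_{t_n}(\theta,1)-\tfrac32V_n .
\]
Then $\Var\mathsf D_n\le C$ and $|\Cov(\mathsf D_n,\mathsf S_n)|\le C$. Keep only these candidates and the term $j=1$, and apply Jensen's inequality. The limiting score under $P_\theta$ satisfies
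\begin{equation}\label{scorelow}
\log{\rm Score}(t_n)\ge-2V_n+\zeta_{t_n}(\theta,1)+\mathsf D_n+\tfrac12V_n-C_2=\mathsf S_n+\mathsf D_n-C_2 .
\end{equation}

The process $e^{3\mathsf S_n}$ is a mean one martingale in the filtration of the field. Let $\tilde P$ be the measure it defines. Under $\tilde P$, we have $\mathsf S_n\sim N(\frac32V_n,V_n)$, with independent increments of variance between $\frac12$ and $\frac32$. Summing Gaussian densities gives
\begin{equation}\label{renew}
\sup_s\sum_n\tilde P(\mathsf S_n\in[s,s+1])\le C .
\end{equation}
Let $n^*$ be the first $n$ with $\mathsf S_n\ge y$. We need three facts about it.
\begin{itemize}
\item By the law of large numbers, $\tilde P(y/2\le n^*\le y)\to1$ as $y\to\infty$.
\item By \eqref{renew} and the Gaussian tails of the increments, the expected number of steps from below $y$ to above $y+C_3$ is at most $1/4$ when $C_3$ is large.
\item For $y/2\le n\le y$, given a value of $\mathsf S_n$ in $[y,y+C_3]$, the variable $\mathsf D_n$ is Gaussian with bounded mean and variance. By \eqref{renew}, the probability that some such $n$ has $\mathsf S_n\in[y,y+C_3]$ and $\mathsf D_n<-C_4$ is at most $1/4$ when $C_4$ is large.
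\end{itemize}
For large $y$, the event $\{n^*\le y,\ \mathsf S_{n^*}\le y+C_3,\ \mathsf D_{n^*}\ge-C_4\}$ thus has $\tilde P$-probability at least $1/4$. Undoing the change of measure at $n^*$, its original probability is at least $\frac14e^{-3(y+C_3)}$.

Take $y=\log x+C_2+C_4+1$. On this event, \eqref{scorelow} shows that the score exceeds $x$ by time $t_c(\theta)-cx^{-2}$. Also $P_\theta(\hat t\le\theta)=P_0(\hat t\le\theta)$. Theorem~\ref{thm:field}, Fatou's lemma and \eqref{FA} give
\[
\liminf_{m\to\infty}{\rm Warn}_{cx^{-2}}(\hat t)\ge cx^{-3}-C_1x^{-4}.
\]
The choice $x=(2C_1/\varepsilon)^{1/4}$ proves (ii) for $\varepsilon$ up to some $\varepsilon_0>0$. For larger $\varepsilon$, use the alarm for $\varepsilon_0$ and decrease $c$. \qed

\section{Proof of Theorem \ref{thm:dim}}

Suppose that $\dim\Theta'<d<1/4$. By compactness, $\Theta'$ is covered by finitely many arbitrarily short intervals $[\vartheta_i,\vartheta_i+\eta_i]$, with $\vartheta_i\in\Theta$, $\eta_i>0$ and $\sum\eta_i^d\le\varepsilon$. Raise the alarm at the first of the times $t_i=t_c(\vartheta_i)-\eta_i$ at which $L_{t_i}(\vartheta_i)>\eta_i^{-d}$. By Markov's inequality, the false alarm probability is at most $\varepsilon$.

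Let $\theta$ lie in the $i$th interval. By Theorem~\ref{thm:field} and Lemma~\ref{lem:log}, the limit of $\log L_{t_i}(\vartheta_i)$ under $P_\theta$ is bounded below by a Gaussian variable with mean $\frac14\log(1/\eta_i)+O(1)$ and variance $\frac12\log(1/\eta_i)+O(1)$. If the intervals are short enough, it exceeds $d\log(1/\eta_i)$ with probability at least $1-\varepsilon$. An alarm at or before $\theta$ has probability at most $\varepsilon$. This gives sure warning with $\eta=\min_i\eta_i$.

Now suppose that $\dim\Theta'>d>1/4$. Frostman's lemma gives a probability measure $\rho$ on $\Theta'$ under which every interval of length $s$ has mass at most $Cs^d$. Choose $q\in(0,1)$ with $1+q<4d$. Let $\rho_{\theta,n}$ be the restriction of $\rho$ to the points within distance $(\theta_2-\theta_1)2^{-n}$ of $\theta$. A Gaussian change of measure, \eqref{xicov} and subadditivity of $y^q$ give
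\[
E\mathcal Z(\xi_\eta,\rho)^{1+q}\le C\int\sum_{n\ge0:\,2^{-n}\ge\eta}2^{nq/2}\,E\mathcal Z(\xi_\eta,\rho_{\theta,n})^q\,\rho(d\theta).
\]
On the support of $\rho_{\theta,n}$, the covariance is at least $(\frac n2\log2-C)_+$. Compare with a constant field of this variance, using Kahane's inequality for the convex function $-y^q$. This yields
\[
E\mathcal Z(\xi_\eta,\rho_{\theta,n})^q\le C\,2^{-ndq}\,2^{-nq(1-q)/4}.
\]
The sum is therefore at most $C\sum_n2^{nq((1+q)/4-d)}<\infty$, uniformly in $\eta$.

So the right side of \eqref{upper} is at most $x\varepsilon+Cx^{-q}$. For $x=\varepsilon^{-1/(1+q)}$ this tends to zero with $\varepsilon$. By Fatou's lemma, sure warning would make the left side at least $1-2\varepsilon$, which is a contradiction for small $\varepsilon$. \qed

\begin{thebibliography}{99}\small
\bibitem{YH} K. Yamanishi and S. Hirai. Detecting signs of model change with continuous model selection based on descriptive dimensionality. arXiv:2302.12127, 2023.
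\bibitem{YM} K. Yamanishi and Y. Maruyama. Dynamic model selection with its applications to novelty detection. \emph{IEEE Trans. Inf. Theory} 53, 2007.
\bibitem{HY} S. Hirai and K. Yamanishi. Detecting changes of clustering structures using normalized maximum likelihood coding. \emph{KDD}, 2012.
\bibitem{Y} K. Yamanishi. Descriptive dimensionality and its characterization of MDL-based learning and change detection. arXiv:1910.11540, 2019.
\bibitem{Les} T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore and L. Zdeborov\'a. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. \emph{Allerton}, 2016.
\bibitem{Banks} J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{Mio} L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.
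\bibitem{Reeves} G. Reeves. Information-theoretic limits for the matrix tensor product. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020. Numbering as in arXiv:2005.11273.
\bibitem{OMH} A. Onatski, M. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 2013.
\bibitem{EJ} A. El Alaoui and M. I. Jordan. Detection limits in the high-dimensional spiked rectangular model. arXiv:1802.07309, 2018.
\bibitem{BM} D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567, 2018.
\bibitem{Rush} C. Rush, F. Skerman, A. S. Wein and D. Yang. Is it easier to count communities than find them? \emph{ITCS}, 2023.
\bibitem{Skeja} A. Skeja, D. Guti\'errez Espinoza, F. Skerman and A. S. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266, 2026.
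\bibitem{XXM} L. Xie, Y. Xie and G. V. Moustakides. Sequential subspace change point detection. \emph{Sequential Anal.} 39, 2020.
\bibitem{DP} I. Dumitriu and E. Paquette. Spectra of overlapping Wishart matrices and the Gaussian free field. \emph{Random Matrices Theory Appl.} 7, 2018.
\bibitem{Kah} J.-P. Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 1985.
\bibitem{Sha} A. Shamov. On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270, 2016.
\bibitem{ACHZ} E. Arias-Castro, E. Cand\`es, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 2008.
\bibitem{FB} Y. Fyodorov and J.-P. Bouchaud. Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential. \emph{J. Phys. A} 41, 2008.
\bibitem{Remy} G. Remy. The Fyodorov--Bouchaud formula and Liouville conformal field theory. \emph{Duke Math. J.} 169, 2020.
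\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{PP} M. Payar\'o and D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory} 55, 2009.
\bibitem{Bar} J. Barbier. Overlap matrix concentration in optimal Bayesian inference. \emph{Inf. Inference} 10, 2021.
\bibitem{DF} P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 1984.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}, Chapter 6. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
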